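# On the basic axioms of equivalence-oriented evaluation metrics: classical and homogeneous finitely unique scale types

Claude

*Autonomous unpublished manuscript*

**Abstract** Amigó and Mizzaro (2020) define evaluation metrics by invariance and monotonicity properties that depend on a scale type. Their central theorems relate monotonicity to elementary basic axioms for classification, clustering, and ranking. They give no basic axiom for interval or ratio scales, and their ranking axiom is incomplete for tied outputs. We prove one theorem that gives an explicit basic axiom equivalent to equivalence-oriented monotonicity on each of the four classical scale types, for arbitrary real-valued outputs and golds on a finite collection. The axiom compares triples of documents on the interval scale and pairs on the other three. We then show that sets of at most four documents decide equivalence-oriented closeness on every homogeneous, finitely unique group of increasing bijections of the real line. For the affine normal forms of these groups, the exact number is two, three, or four according to whether the group of slopes is trivial, dense, or infinite cyclic. As a consequence, Pearson's coefficient is not monotonic on the interval scale, contrary to a published claim, although it is when the farther output has positive correlation.

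**Keywords** Evaluation · Measurement theory · Axioms · Scale types · Metrics

## 1 Introduction

Information access systems are evaluated with many different metrics, and formal axioms are one of the few tools for choosing among them. Most axioms concern a single task. Amigó and Mizzaro (2020), henceforth AM, proposed a common source for them. A metric should reward closeness to the gold, and the meaning of closeness should follow from the scale type.

This idea is hardest to apply to *equivalence-oriented* metrics, such as those for clustering, ranking, and linear correlation. There, an output is closer than a competitor if *every* permissible transformation of the competitor can be matched, on all documents at once, by *some* transformation of the output. AM's main results, their Theorems 1–3, replace the general definitions by elementary conditions in three cases. Two of these cases are equivalence-oriented: clustering and ranking.

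We go beyond those theorems in three respects.

First, we remove the quantifiers on all four classical scale types (Theorem 1). An output is closer exactly when each of its elementary meaningful statements is at least as accurate. These statements are equalities, order relations, ratios of differences, or ratios, with sign conditions in the last two cases. Ties, zeros, and negative values are allowed. The interval and ratio cases are new, and the ordinal case completes AM's ranking theorem (Theorem 2).

Second, we treat other scale types, which AM leave for future work. On every homogeneous, finitely unique scale type, closeness is decided by sets of at most four documents. We find the exact number for each affine normal form (Theorem 3).

Third, we use the characterization to construct metrics and to correct some of AM's conclusions about correlation coefficients.

Section 2 reviews earlier work and Sect. 3 gives the definitions. Sections 4 and 5 state the main theorems, Sect. 6 applies them, and Sect. 7 concludes. Appendix A lists the classical results that we use, and Appendix B contains the proofs.

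## 2 Related work

### 2.1 Classification and clustering axiomatics

AM show that value-oriented monotonicity on the nominal scale is equivalent to a generalization of Sebastiani's (2015) strict monotonicity. They also show that equivalence-oriented monotonicity on that scale is equivalent to Generalized Homogeneity/Completeness (GHC), which builds on Amigó et al. (2009). The nominal case of our Theorem 1 is their result. Gösgens et al. (2021) prove that the corresponding improvements of a clustering are generated by perfect splits and merges. Our Theorem 2 is an ordinal counterpart of that decomposition.

### 2.2 Ranking axiomatics

Swapping axioms appear in Moffat (2013), Amigó et al. (2013), and Ferrante et al. (2015). AM state that the Priority axiom (PRI), which rewards correcting the order of two adjacent documents, is equivalent to ordinal equivalence-oriented monotonicity. Section 4.2 shows that this needs restrictions. The pairwise error that arises in our ordinal characterization is the one summed in the distance of Kemeny and Snell (1962). What we add is that AM's definition is equivalent to dominance in these errors.

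### 2.3 Quantitation axiomatics and other scale types

For quantitation, that is, the assignment of numerical values, AM analyse individual metrics and give no basic axiom. Later work in their framework addresses ordinal classification (Amigó et al. 2020) and a taxonomy of data mining tasks (Amigó et al. 2023). We know of no characterization of equivalence-oriented closeness on interval, ratio, or nonclassical scale types.

Our tools are classical. The classification of scale types is due to Narens (1981) and Alper (1987). Our median argument is the majority argument of Baker and Pixley (1975). Our vertex argument is the familiar reason why a least absolute deviations line can be taken through two data points. The upper bound four parallels the Helly number of $\mathbb Z\times\mathbb R$ (Averkov and Weismantel 2012). The exact values in Theorem 3 need separate arguments, because the constraints must come from a competing output, and all transformations of that output must be matched.

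## 3 Measurement theory and closeness

Definitions 1 and 2 are AM's. The documents are $1,\dots,n$, and an *assignment* is a vector in $\mathbb R^n$. We write $\alpha$ for the gold, $\sigma,\tau,\omega$ for outputs, and $\omega_{ij}=\omega_i-\omega_j$. An output is *exact* at $i$ if its value there is $\alpha_i$.

### 3.1 Closeness for a scale type

A *scale type* is given by a set $\mathcal F$ of permissible transformations of $\mathbb R$. The classical ones are:

- nominal (N): the bijections;
- ordinal (O): the strictly increasing functions;
- interval (I): $x\mapsto ax+b$ with $a>0$;
- ratio (R): $x\mapsto ax$ with $a>0$.

**Definition 1 (Closeness)** The values at least as close to $r$ as $y$ form the set
$$B(r,y)=\{x:\ |f(x)-f(r)|\le |f(y)-f(r)|\ \text{ for some } f\in\mathcal F\}.$$

For all scale types considered here, $y\in B(r,y)$ and $B(r,r)=\{r\}$. AM's Lemma 1 gives the classical cases for $y\ne r$:

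- for N, $B(r,y)=\mathbb R$;
- for O, $B(r,y)$ is $(-\infty,y]$ if $y>r$, and $[y,\infty)$ if $y<r$;
- for I and R, $B(r,y)=\{x:|x-r|\le|y-r|\}$.

The last formula clearly holds for any group of increasing affine maps. Whenever $\mathcal F$ consists of increasing functions, $B(r,y)$ is a union of intervals containing $r$, and is therefore an interval.

### 3.2 Equivalence-oriented closeness and metrics

**Definition 2 (Equivalence-oriented closeness)** We write $\sigma\sqsubseteq\tau$ if for every $f\in\mathcal F$ there is $g\in\mathcal F$ such that
$$g(\sigma_i)\in B(\alpha_i,f(\tau_i))\quad\text{for all } i. \tag{1}$$
We write $\sigma\sqsubset\tau$ if $\sigma\sqsubseteq\tau$ holds and $\tau\sqsubseteq\sigma$ does not. A subscript indicates the scale type.

A metric is a real function $\mathcal M(\sigma,\alpha)$. It is *equivalence-oriented* if it has two properties:

- **EOI** (invariance): $\mathcal M(f(\sigma),\alpha)=\mathcal M(\sigma,\alpha)$ for all $f\in\mathcal F$.
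- **EOM** (monotonicity): $\sigma\sqsubset\tau$ implies $\mathcal M(\sigma,\alpha)>\mathcal M(\tau,\alpha)$.

We say that $g$ *answers* $f$ on a set $S$ if (1) holds for the documents in $S$. We say that $\sigma\sqsubseteq\tau$ *on* $S$ if every $f$ has an answer on $S$. Closeness on the whole collection implies closeness on every subset.

### 3.3 Error profiles

For real numbers $x,y,r,s$, let
$$\delta(x,r)=|\operatorname{sgn}x-\operatorname{sgn}r|,\qquad 
\rho(x,y;r,s)=\begin{cases}|y/x-s/r|&\text{if } xr>0,\\ \infty&\text{otherwise.}\end{cases}$$

**Definition 3 (Error profile)** For a classical scale type $T$, the profile $E_T(\sigma)$ is the vector with the following entries, as $i,j,k$ range over all documents.

| $T$ | Entries of $E_T(\sigma)$ |
|---|---|
| N | $1$ if exactly one of $\sigma_{ij},\alpha_{ij}$ is zero, and $0$ otherwise |
| O | $\delta(\sigma_{ij},\alpha_{ij})$ |
| I | $\delta(\sigma_{ij},\alpha_{ij})$ and $\rho(\sigma_{ij},\sigma_{kj};\alpha_{ij},\alpha_{kj})$ |
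| R | $\delta(\sigma_i,\alpha_i)$ and $\rho(\sigma_i,\sigma_k;\alpha_i,\alpha_k)$ |

Profiles are compared entry by entry, with $\infty\le\infty$. Permissible transformations of $\sigma$ leave its profile unchanged.

## 4 Basic axioms for the classical scale types

### 4.1 All four scale types: PD is equivalent to EOM

**Axiom 1 (PD$_T$, profile dominance)** If $E_T(\sigma)\le E_T(\tau)$ and $E_T(\sigma)\neq E_T(\tau)$, then $\mathcal M(\sigma,\alpha)>\mathcal M(\tau,\alpha)$.

**Theorem 1 (EOM and PD)** *For $T\in\{\mathrm N,\mathrm O,\mathrm I,\mathrm R\}$ and all $\alpha,\sigma,\tau\in\mathbb R^n$,*
$$\sigma\sqsubseteq_T\tau\iff E_T(\sigma)\le E_T(\tau).$$
*Consequently, a metric satisfies EOM$_T$ if and only if it satisfies PD$_T$.*

For N, the axiom is GHC. We discuss the other cases in turn.

### 4.2 Ranking: extending PRI to ties

PRI alone does not imply EOM$_\mathrm O$. With two documents, give score 2 to a tied output, score 1 to an untied output ordered as in the gold, and score 0 otherwise. This metric satisfies PRI. Yet for $\alpha=(1,0)$ it prefers a tie to the correct ranking.

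To see what is missing, regard an output as an ordered list of *blocks* of tied documents, and consider three moves.

- **Split.** Replace a block by two consecutive blocks, provided that every gold value in the upper one is strictly greater than every gold value in the lower one.
- **Swap.** Exchange two adjacent blocks, provided that every gold value in the lower one is at least every gold value in the upper one.
- **Merge.** Join two adjacent blocks, under the same condition as for a swap.

A swap is *neutral* if the gold is constant on the union of the two blocks.

**Theorem 2 (EOM$_\mathrm O$ and elementary moves)** *We have $\sigma\sqsubseteq_\mathrm O\tau$ if and only if the block list of $\sigma$ is obtained from that of $\tau$ by a possibly empty sequence of these moves. If neither output has ties, swaps of single documents suffice. A metric that satisfies EOI$_\mathrm O$ and is unchanged by neutral swaps satisfies EOM$_\mathrm O$ if and only if every other move strictly increases it.*

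AM's equivalence with PRI is thus recovered for untied outputs and invariant metrics that ignore neutral swaps.

### 4.3 Quantitation: ratios and ratios of differences

For positive assignments, the ratio case of Theorem 1 reads
$$\sigma\sqsubseteq_\mathrm R\tau\iff
\left|\frac{\sigma_k}{\sigma_i}-\frac{\alpha_k}{\alpha_i}\right|\le\left|\frac{\tau_k}{\tau_i}-\frac{\alpha_k}{\alpha_i}\right|\quad\text{for all } i,k.$$

In general, the interval case says that $\sigma\sqsubseteq_\mathrm I\tau$ if and only if $\sigma\sqsubseteq_\mathrm O\tau$ and
$$\left|\frac{\sigma_k-\sigma_j}{\sigma_i-\sigma_j}-\frac{\alpha_k-\alpha_j}{\alpha_i-\alpha_j}\right|\le
\left|\frac{\tau_k-\tau_j}{\tau_i-\tau_j}-\frac{\alpha_k-\alpha_j}{\alpha_i-\alpha_j}\right|$$
for all $k$ and all $i,j$ with $\tau_{ij}\alpha_{ij}>0$.

As an example, take $\alpha=(0,1,2)$. The three outputs below rank the documents correctly, so only the following entries distinguish them.

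| Output | $(i,j,k)=(3,1,2)$ | $(2,1,3)$ | $(3,2,1)$ |
|---|---|---|---|
| $\sigma=(0,2,5)$ | $1/10$ | $1/2$ | $1/3$ |
| $\omega=(0,3,5)$ | $1/10$ | $1/3$ | $1/2$ |
| $\tau=(0,1,5)$ | $3/10$ | $3$ | $3/4$ |

Every metric satisfying EOM$_\mathrm I$ must prefer both $\sigma$ and $\omega$ to $\tau$. The outputs $\sigma$ and $\omega$ are incomparable.

## 5 Other scale types

**Definition 4 (Arity)** The arity $\kappa(\mathcal F)$ is the least $m\ge1$ with the following property, for all $n,\alpha,\sigma,\tau$: if $\sigma\sqsubseteq\tau$ on every set of at most $m$ documents, then $\sigma\sqsubseteq\tau$.

A group of increasing bijections of $\mathbb R$ is *homogeneous* if it can send any point to any other. It is *finitely unique* if, for some $N$, only the identity fixes $N$ distinct points. By the Alper–Narens theorem, each group with both properties is conjugate to a *normal form*
$$\mathcal F_H=\{x\mapsto ax+b:\ a\in H,\ b\in\mathbb R\},$$
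where $H$ is a multiplicative subgroup of $(0,\infty)$. Such a subgroup is trivial, dense, or infinite cyclic. The trivial group gives the difference scale, and $H=(0,\infty)$ gives the interval scale.

**Theorem 3 (Arity of scale types)**

*(a) Every homogeneous, finitely unique group $\mathcal F$ of increasing bijections of $\mathbb R$ has $\kappa(\mathcal F)\le4$.*

*(b) For the normal forms,*
$$\kappa(\mathcal F_H)=\begin{cases}2&\text{if } H=\{1\},\\ 3&\text{if } H \text{ is dense in }(0,\infty),\\ 4&\text{if } H=\{q^m:m\in\mathbb Z\}\text{ for some } q>1.\end{cases}$$

*(c) The scale types N, O, and R have arity 2, and I has arity 3.*

**Axiom 2 (LM$_m$, local monotonicity)** If $\sigma\sqsubseteq\tau$ on every set of at most $m$ documents, strictly on at least one, then $\mathcal M(\sigma,\alpha)>\mathcal M(\tau,\alpha)$.

When $m\ge\kappa(\mathcal F)$, the premise of this axiom is equivalent to $\sigma\sqsubset\tau$. This gives the following consequence.

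**Corollary 1 (EOM and LM)** *For every group in Theorem 3(a), EOM is equivalent to LM$_4$.*

## 6 Metrics analysis

### 6.1 Metrics built from profiles

Let $\psi(x)=x/(1+x)$ and $\psi(\infty)=1$. Given a positive weight $w_p$ for each profile entry $p$, define
$$\mathcal M_{T,w}(\sigma,\alpha)=-\sum_p w_p\,\psi\big(E_T(\sigma)_p\big).$$

**Corollary 2 (Existence and completeness)** *For each classical scale type $T$, every $\mathcal M_{T,w}$ satisfies EOI$_T$ and EOM$_T$. Moreover, $\sigma\sqsubset_T\tau$ if and only if every metric with these two properties strictly prefers $\sigma$ to $\tau$.*

### 6.2 Correlation coefficients

Consider
$$\alpha=(0,0,1),\qquad\sigma=(1,1,0),\qquad\tau=(1,2,0).$$
On the pairs $12,13,23$, the sign errors are $(0,2,2)$ for $\sigma$ and $(1,2,2)$ for $\tau$. All interval $\rho$-entries are infinite. Hence $\sigma\sqsubset_\mathrm O\tau$ and $\sigma\sqsubset_\mathrm I\tau$.

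However, Pearson's coefficient, and Spearman's coefficient with average ranks, equal $-1$ for $\sigma$ and $-\sqrt3/2$ for $\tau$. Kendall's tau-b equals $-1$ and $-2/\sqrt6$, and tau-a equals $-2/3$ for both.

So AM's Theorem 12, that Pearson satisfies EOM$_\mathrm I$, is false as stated. The part of their Theorem 9 on rank correlations fails when ties are allowed. The next theorem shows that the first failure cannot be avoided by another continuous metric, and gives a condition under which Pearson's coefficient, CORR, is monotonic.

**Theorem 4 (EOM$_\mathrm I$, continuity, and Pearson)**

*(a) Let $n\ge4$ and let the gold values be distinct. If $\mathcal M$ satisfies EOM$_\mathrm I$, then $\mathcal M(\cdot,\alpha)$ is discontinuous at some nonconstant output.*

*(b) If $\sigma\sqsubset_\mathrm I\tau$ and $\mathrm{CORR}(\tau,\alpha)>0$, then $\mathrm{CORR}(\sigma,\alpha)$ is defined and is strictly greater than $\mathrm{CORR}(\tau,\alpha)$.*

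### 6.3 Ordinal classification

Corollary 2 shows that all four equivalence-oriented classes contain metrics. The value-oriented family behaves differently. AM call $\sigma$ *value-closer* than $\tau$ if $\sigma_i\in B(\alpha_i,\tau_i)$ for all $i$. Their property VOM requires a higher score when this holds and its converse does not. They ask for an ordinal metric that combines VOM with invariance.

**Proposition 1 (VOM$_\mathrm O$ is unsatisfiable)** *With Definition 1 and $n\ge3$, no metric satisfies VOM$_\mathrm O$, even if all values are restricted to $\{1,2,3,4\}$.*

This does not affect the metric of Amigó et al. (2020), whose monotonicity property compares only predictions on the same side of the gold value.

## 7 Conclusions and future work

### 7.1 Summary

Equivalence-oriented monotonicity has an explicit basic axiom on each classical scale type. It also reduces to comparisons on at most four documents on every homogeneous, finitely unique scale type. Four are needed for each normal form with an infinite cyclic group of slopes.

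### 7.2 Practical consequences

Closeness of two outputs can be tested with $O(n^3)$ arithmetic operations on the interval scale, and with $O(n^2)$ on the other classical scales. By Corollary 2, this test identifies exactly the comparisons on which all metrics of a class agree on a winner.

### 7.3 Limits of this study and future developments

Our results concern AM's definition of closeness. That definition depends on the numerical representation of a scale, so we claim the exact values in Theorem 3(b) only for the normal forms. The bound in Theorem 3(a) holds in every representation. Outside the classical types we prove locality but give no closed-form profile. Groups that are not homogeneous, or not finitely unique, remain to be classified.

## Appendix A: Background results

We use three classical results.

**Helly's theorem.** A finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ members has one. The sets need not be closed.

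**Decomposition of polyhedra** (Schrijver 1986, Chap. 8). In a polyhedron containing no line, every point is a convex combination of vertices plus a vector of the recession cone.

**Alper–Narens theorem** (Narens 1981; Alper 1987). If $\mathcal F$ is a homogeneous, finitely unique group of increasing bijections of $\mathbb R$, then $\varphi\mathcal F\varphi^{-1}=\mathcal F_H$ for some increasing bijection $\varphi$ of $\mathbb R$ and some subgroup $H$ of $(0,\infty)$.

## Appendix B: Proofs

We start with three lemmas.

**Lemma 1 (Medians)** *If $\mathcal F$ consists of increasing functions and is closed under the pointwise median of three functions, then $\kappa(\mathcal F)\le2$. This applies to O and to the translations.*

*Proof* Fix $f$, and suppose that it has an answer on each set of at most two documents. We find an answer on any set $S$ by induction on $|S|\ge3$. Choose three documents in $S$. Let $g_1,g_2,g_3$ answer $f$ on the three sets obtained by deleting one of them. For every $i\in S$, at least two of the values $g_1(\sigma_i),g_2(\sigma_i),g_3(\sigma_i)$ lie in the interval $B(\alpha_i,f(\tau_i))$. Their median therefore lies in it too.

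A median of strictly increasing functions is strictly increasing, and a median of translations is a translation. □

**Lemma 2 (Signs)** *For real $s,t,r$, we have $\delta(s,r)\le\delta(t,r)$ if and only if for every $a>0$ there is $c>0$ with $|cs-r|\le|at-r|$.*

*Proof* Let $r>0$. The set $\{|cs-r|:c>0\}$ is $[0,\infty)$, $\{r\}$, or $(r,\infty)$ according as $\delta(s,r)$ is $0$, $1$, or $2$. The claim follows, and the case $r<0$ is symmetric. For $r=0$, both conditions say that $t=0$ implies $s=0$. □

**Lemma 3 (Eliminating the intercept)** *Let $I_1,\dots,I_n$ be nonempty intervals and let $c,s_1,\dots,s_n$ be real. There is $d$ with $cs_i+d\in I_i$ for all $i$ if and only if $c$ belongs to all the intervals*
$$C_{ij}=\{c':\ c'(s_i-s_j)\in I_i-I_j\}.$$
*When $s=\sigma$ and $I_i=[\alpha_i-e_i,\alpha_i+e_i]$, these are*
$$C_{ij}=\{c':\ |c'\sigma_{ij}-\alpha_{ij}|\le e_i+e_j\}. \tag{2}$$

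*Proof* The condition $c\in C_{ij}$ says that $I_i-cs_i$ meets $I_j-cs_j$. Apply Helly's theorem on the line. □

### Proof of Theorem 1

It suffices to prove the first equivalence. It implies that $\sigma\sqsubset_T\tau$ is equivalent to the premise of PD$_T$.

**Part A: nominal.** By the form of $B$, we have $\sigma\sqsubseteq\tau$ if and only if $\sigma$ can be made exact on every set on which $\tau$ can be made exact. An output can be made exact on a set if and only if it has the same equalities there as $\alpha$. This is a condition on pairs, and the claim follows.

**Part B: ordinal.** By Lemma 1, we may assume $n=2$.

If $\sigma$ has error zero, it can be made exact, so $\sigma\sqsubseteq\tau$. If only $\tau$ has error zero, then only $\tau$ can be made exact, so $\sigma\not\sqsubseteq\tau$. If $\sigma_{12}$ and $\tau_{12}$ have the same sign, the outputs are equivalent, so $\sigma\sqsubseteq\tau$. These conclusions agree with the profiles.

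Otherwise, $\alpha_{12},\sigma_{12},\tau_{12}$ have three different signs. Up to exchanging the documents, there are three cases.

1. *$\alpha_{12}>0$, $\tau_{12}=0$, $\sigma_{12}<0$.* Send both values of $\tau$ to some $y\in(\alpha_2,\alpha_1)$. An answer would need $g(\sigma_1)\ge y\ge g(\sigma_2)$, which is impossible. Accordingly, $\sigma$ has error 2 and $\tau$ has error 1.
2. *$\alpha_{12}>0$, $\tau_{12}<0$, $\sigma_{12}=0$.* For any $f$, the segment from $f(\tau)$ to $\alpha$ contains a vector with equal coordinates. This vector is a transformation of $\sigma$ and satisfies (1). Accordingly, $\sigma$ has error 1 and $\tau$ has error 2.
3. *$\alpha_1=\alpha_2=r$, and the outputs have opposite strict orders.* For any $f$, some $f(\tau_i)$ differs from $r$, so $B(r,f(\tau_i))$ contains a neighbourhood of $r$. Place the other document at $r$, and place $i$ slightly above or below $r$, as $\sigma$ requires. This answers $f$. Accordingly, both errors are 1.

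**Part C: interval.** We first record an identity. There is a permissible $g$ making $\sigma$ exact at $i$ and $j$, where $\alpha_{ij}\ne0$, if and only if $\sigma_{ij}\alpha_{ij}>0$. In that case $g(\sigma_k)=\alpha_j+\alpha_{ij}\sigma_{kj}/\sigma_{ij}$, so
$$|g(\sigma_k)-\alpha_k|=|\alpha_{ij}|\,\rho(\sigma_{ij},\sigma_{kj};\alpha_{ij},\alpha_{kj}). \tag{3}$$
The same holds for $\tau$.

*Part C.1: necessity.* Suppose $\sigma\sqsubseteq\tau$. Given $i,j$ and $a>0$, choose the intercept that makes $a\tau+b$ exact at $j$. Any answer is also exact at $j$, so its slope $c>0$ satisfies $|c\sigma_{ij}-\alpha_{ij}|\le|a\tau_{ij}-\alpha_{ij}|$. Lemma 2 gives the inequality for the $\delta$-entries.

An infinite $\rho$-entry of $\tau$ imposes no condition. If the entry at $(i,j,k)$ is finite, make $\tau$ exact at $i$ and $j$. An answer must be exact at both, and (3) gives the required inequality.

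*Part C.2: an answer with nonnegative slope.* Suppose $E_\mathrm I(\sigma)\le E_\mathrm I(\tau)$, and fix $a>0$ and $b$. Put $e_i(a',b')=|a'\tau_i+b'-\alpha_i|$ and $e_i=e_i(a,b)$. Choose $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i(a\tau_i+b-\alpha_i)\ge0$, and let
$$P=\{(a',b'):\ a'\ge0,\ \ \varepsilon_i(a'\tau_i+b'-\alpha_i)\ge0\text{ for all } i\}.$$

Along a line contained in $P$, both $a'$ and $a'\tau_1+b'$ would be constant. So $P$ contains no line. Write $(a,b)=\sum_v\lambda_v v+w$, where the sum is a convex combination of vertices and $w$ is in the recession cone. Each $e_i(\cdot)$ is affine and nonnegative on $P$, so it does not decrease along $w$. Hence
$$e_i\ge\sum_v\lambda_v e_i(v). \tag{4}$$

For each vertex $v=(a_v,b_v)$ we find $c_v\ge0$ and $d_v$ such that $|c_v\sigma_k+d_v-\alpha_k|\le e_k(v)$ for all $k$.

- If $a_v=0$, take $(c_v,d_v)=(0,b_v)$.
- If $a_v>0$, two linearly independent document constraints are tight at $v$. Thus $a_v\tau+b_v$ is exact at some $i,j$ with $\tau_{ij}\ne0$, and $\tau_{ij}\alpha_{ij}>0$. The corresponding $\rho$-entries of $\tau$ are finite, so those of $\sigma$ are finite too. Take the transformation of $\sigma$ that is exact at $i$ and $j$, and apply (3).

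Let $(c,d)=\sum_v\lambda_v(c_v,d_v)$. By (4) and the triangle inequality, $|c\sigma_k+d-\alpha_k|\le e_k$ for all $k$. If $c>0$, this is an answer.

*Part C.3: making the slope positive.* If $c=0$, every interval $C_{ij}$ in (2) contains $0$. By Lemma 2, it also contains some $c'>0$, because we can arrange
$$|c'\sigma_{ij}-\alpha_{ij}|\le|a\tau_{ij}-\alpha_{ij}|\le e_i+e_j.$$
Therefore a sufficiently small positive slope belongs to all the $C_{ij}$. Lemma 3 supplies an intercept.

**Part D: ratio.** If $\sigma_i\alpha_i>0$, the transformation that is exact at $i$ has error $|\alpha_i|\rho(\sigma_i,\sigma_k;\alpha_i,\alpha_k)$ at $k$. For necessity, apply Lemma 2 to single documents, and apply this identity after making $\tau$ exact at an $i$ with $\tau_i\alpha_i>0$.

For sufficiency, repeat Part C.2 with all intercepts equal to zero. Now $P$ is a closed interval in $[0,\infty)$. Each of its vertices is either $0$ or a positive slope making $\tau$ exact at some $i$ with $\tau_i\ne0$. In the first case take $c_v=0$, and in the second take $c_v=\alpha_i/\sigma_i$.

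We obtain $c\ge0$ belonging to every interval $\{c':|c'\sigma_i-\alpha_i|\le|a\tau_i-\alpha_i|\}$. By Lemma 2, each of these intervals contains a positive number. So if $c=0$, it can be replaced by a small positive slope. □

### Proof of Theorem 2

A split changes the affected pair errors from 1 to 0. A swap changes each from 2 to 0, or leaves it at 1 when the gold values are equal. A merge changes each from 2 to 1 or from 1 to 0. Thus no move increases an entry of $E_\mathrm O$, and every move except a neutral swap decreases some entry. By Theorem 1, a sequence of moves leads to an output at least as close.

Conversely, let $\sigma\sqsubseteq_\mathrm O\tau$. Comparing pair errors gives two facts:

(i) if $\tau_i=\tau_j$ and $\sigma_i>\sigma_j$, then $\alpha_i>\alpha_j$;

(ii) if $\tau_i<\tau_j$ and $\sigma_i\ge\sigma_j$, then $\alpha_i\ge\alpha_j$.

First split each block of $\tau$ according to the values of $\sigma$. These splits are allowed by (i). The resulting blocks are ordered lexicographically by $(\tau,\sigma)$.

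Next sort them lexicographically by $(\sigma,\tau)$, exchanging only adjacent blocks that are out of order. Each pair of blocks is exchanged at most once. At that moment the lower block has smaller $\tau$ and larger $\sigma$, so (ii) allows the swap.

Finally merge the consecutive blocks that have the same value of $\sigma$. Lower blocks among these have smaller $\tau$, so (ii) allows the merges. If neither output has ties, only the second stage occurs.

For the last assertion, every move other than a neutral swap is a strict improvement, so EOM$_\mathrm O$ requires an increase. Conversely, if $\sigma\sqsubset_\mathrm O\tau$, the profiles differ. The sequence above then includes such a move, and the score increases along it. □

### Proof of Theorem 3

**Part A: four documents suffice.** Take $\varphi$ and $H$ from the Alper–Narens theorem. Suppose $\sigma\sqsubseteq\tau$ on all sets of at most four documents, and fix $f\in\mathcal F$. Put
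$$s_i=\varphi(\sigma_i),\qquad I_i=\varphi\big(B(\alpha_i,f(\tau_i))\big).$$
Each $I_i$ is a nonempty interval. An answer to $f$ amounts to a pair $c\in H$, $d\in\mathbb R$ with $cs_i+d\in I_i$ for all $i$.

Any two of the intervals $C_{ij}$ of Lemma 3 involve at most four documents, so they share a point of $H$. The intersection of finitely many nonempty intervals equals the intersection of two of them: one with the most restrictive left end and one with the most restrictive right end. Hence all the $C_{ij}$ share a point of $H$, and Lemma 3 gives an answer. This proves (a).

**Part B: arity two.** The upper bound follows from Theorem 1 for N, O, and R, and from Lemma 1 for $H=\{1\}$. For the lower bound take $\alpha=\tau=(1,1)$ and $\sigma=(1,2)$. On each of these scale types, $\sigma$ can be made exact on either document but not on both.

**Part C: dense $H$.** For the lower bound choose $q\in H$ with $q>1$, and take
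$$\alpha=\tau=(0,1,1+q),\qquad\sigma=(0,q,1+q).$$
The output $\sigma$ can be made exact on the pairs $12$, $23$, and $13$, with slopes $1/q$, $q$, and $1$. It cannot be made exact on all three documents. So the arity is at least 3.

For the upper bound, suppose $\sigma\sqsubseteq\tau$ on all sets of at most three documents. Fix $y=a\tau+b$ with $a\in H$, and put $e_i=|y_i-\alpha_i|$. Consider the strips
$$\{(c,d):|c\sigma_i+d-\alpha_i|\le e_i\},\qquad i=1,\dots,n,$$
together with the half-plane $c>0$. Any three of these sets have a common point. By Helly's theorem, all of them contain some $(c_0,d_0)$.

Let $C$ be the intersection of the intervals (2). It contains $c_0>0$. If it contains another point, it meets $H$ by density, and Lemma 3 gives an answer. So assume $C=\{c_0\}$. We show that $c_0\in H$.

There are pairs with $\sigma_{ij}>0$ and $\sigma_{kl}>0$ such that $c_0$ is the left endpoint of $C_{ij}$ and the right endpoint of $C_{kl}$. Writing $z=c_0\sigma+d_0$, these endpoint equalities force
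$$z_i=\alpha_i-e_i,\quad z_j=\alpha_j+e_j,\quad z_k=\alpha_k+e_k,\quad z_l=\alpha_l-e_l. \tag{5}$$

*Case 1: $\sigma_i\ne\sigma_k$ or $\sigma_j\ne\sigma_l$.* If $\sigma_i\ne\sigma_k$, then (5) shows that $c_0$ is an endpoint of $C_{ik}$. Hence $C_{ik}\cap C_{ij}$ or $C_{ik}\cap C_{kl}$ equals $\{c_0\}$. Either intersection involves at most three documents, so it meets $H$. If $\sigma_j\neq\sigma_l$, use $C_{jl}$ in the same way.

*Case 2: $\sigma_i=\sigma_k$ and $\sigma_j=\sigma_l$.* By (5),
$$y_i\ge z_i=z_k\ge y_k,\qquad \alpha_{ik}=e_i+e_k.$$

Suppose $y_i>y_k$. Then $\tau_{ik}>0$. Also $\alpha_{ik}>0$, since otherwise $e_i=e_k=0$ and $y_i=y_k$. Choose $a'\in H$ with $a'\tau_{ik}<\alpha_{ik}$, and an intercept making $\tau$ exact at $k$. The errors at $i$ and $k$ then sum to less than $\alpha_{ik}$. Every transformation of $\sigma$ ties these two documents, so its errors there sum to at least $\alpha_{ik}$. This contradicts closeness on $\{i,k\}$.

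Hence $y_i=y_k=z_i\in[\alpha_k,\alpha_i]$. The same argument for the pair $l,j$ gives $y_j=y_l=z_j\in[\alpha_j,\alpha_l]$.

Let $y'=y+\min(e_i,e_l)$. This is another permissible transformation of $\tau$. Its values on the two tied pairs stay in those two intervals, and it is exact at $i$ or at $l$.

Suppose it is exact at $i$, and let $g$ answer it on $\{i,j,l\}$. Then $g(\sigma_i)=y'_i$. The constraint at $j$ gives $g(\sigma_j)\le y'_j$, and the constraint at $l$ gives $g(\sigma_j)=g(\sigma_l)\ge y'_l=y'_j$. So the slope of $g$ is
$$\frac{y'_i-y'_j}{\sigma_{ij}}=\frac{z_i-z_j}{\sigma_{ij}}=c_0,$$
and $c_0\in H$. If $y'$ is exact at $l$, use $\{i,k,l\}$ instead.

This proves that the arity is 3. The choice $H=(0,\infty)$ completes (c).

**Part D: cyclic $H$.** By Part A, it remains to show that triples do not suffice. Let $q>1$ generate $H$, put $h=q-1$, and take
$$\alpha=(-2h,2,3,0),\qquad\sigma=(0,2,3,0),\qquad\tau=(0,2q,3,0).$$

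We have $\sigma=\alpha$ on $\{2,3,4\}$, $\sigma=\tau$ on $\{1,3,4\}$, and $q\sigma=\tau$ on $\{1,2,4\}$. So $\sigma\sqsubseteq\tau$ on these triples.

On $\{1,2,3\}$, it is enough by Lemma 3 to find, for each $a\in H$, some $c\in H$ with $|c\sigma_{ij}-\alpha_{ij}|\le|a\tau_{ij}-\alpha_{ij}|$ on the three pairs. List the pairs as $21,31,32$. The left sides are $(2h,2h,0)$ for $c=1$ and $(0,h,h)$ for $c=q$. The right sides are
$$\big(2q|a-1|,\ \ |3a-3-2h|,\ \ |a(3-2q)-1|\big).$$

- For $a=1$ they equal $(0,2h,2h)$. Take $c=q$.
- For $a=q$ they equal $(2qh,h,(2q-1)h)$. Take $c=q$.
- For $a\le1/q$ or $a\ge q^2$, the first two are at least $2h$. Take $c=1$.

Thus $\sigma\sqsubseteq\tau$ on every triple.

Now take $f(x)=x-5h/4$. The errors of $f(\tau)$ are $(3h/4,3h/4,5h/4,5h/4)$. By (2), the slope of an answer must satisfy
$$|2c-2q|\le 3h/2\qquad\text{and}\qquad|3c-3|\le 5h/2.$$
Hence $1+h/4\le c\le1+5h/6$, so $1<c<q$. No element of $H$ lies in this range, and $\sigma\not\sqsubseteq\tau$. □

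### Proof of Corollary 2

Profiles are invariant and $\psi$ is strictly increasing. So $\mathcal M_{T,w}$ satisfies EOI$_T$ and PD$_T$, and hence EOM$_T$.

If $\sigma\sqsubset_T\tau$, every metric in the class prefers $\sigma$ by definition. Otherwise, Theorem 1 leaves two possibilities. If the profiles are equal, every $\mathcal M_{T,w}$ gives equal scores. If some entry is larger for $\sigma$, a sufficiently large weight on that entry makes $\mathcal M_{T,w}$ prefer $\tau$. □

### Proof of Theorem 4

**Part (a).** Number the documents so that $\alpha_1<\dots<\alpha_n$. For $\varepsilon>0$ consider
$$\omega=(0,0,0,-1,\dots,3-n),\quad\omega'=(1,1,0,-1,\dots,3-n),\quad\omega^\varepsilon=(2\varepsilon,\varepsilon,0,-1,\dots,3-n).$$
None of these orders any pair strictly as the gold does, so all their $\rho$-entries are infinite. For distinct documents, the $\delta$-entries are 1 on tied pairs and 2 on the others. Theorem 1 gives $\omega\sqsubset_\mathrm I\omega'\sqsubset_\mathrm I\omega^\varepsilon$. Therefore
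$$\mathcal M(\omega,\alpha)>\mathcal M(\omega',\alpha)>\mathcal M(\omega^\varepsilon,\alpha)$$
for all $\varepsilon>0$. Since $\omega^\varepsilon\to\omega$ as $\varepsilon\to0$, the metric is discontinuous at the nonconstant output $\omega$.

**Part (b).** The weak inequality uses the least squares idea in AM's argument. Closeness and correlation are invariant under permissible transformations. We may therefore replace $\tau$ by its least squares fit to $\alpha$, which has positive slope. We may then replace $\sigma$ by an answer to it. With $u=\tau-\alpha$ and $v=\sigma-\alpha$, this gives $|v_i|\le|u_i|$ for all $i$.

Let $V=\sum_i(\alpha_i-\bar\alpha)^2$, where $\bar\alpha$ is the mean of $\alpha$. Then $\|u\|^2=V(1-\mathrm{CORR}(\tau,\alpha)^2)<V$. An output that is constant or has nonpositive correlation has squared error at least $V$. So $\sigma$ has positive correlation, and
$$V(1-\mathrm{CORR}(\sigma,\alpha)^2)\le\|v\|^2\le\|u\|^2.$$
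Thus $\mathrm{CORR}(\sigma,\alpha)\ge\mathrm{CORR}(\tau,\alpha)$.

Suppose that equality holds. Then $|v_i|=|u_i|$ for all $i$, and $\sigma$ is also its own least squares fit. Hence $u\perp\mathbf 1,\tau$ and $v\perp\mathbf 1,\sigma$. On $S=\{i:u_i\ne0\}$ write $v_i=s_iu_i$ with $s_i=\pm1$.

Let $x$ be $\mathbf 1$ or $\tau$. Take $t>0$ so small that $u_i+tx_i$ has the sign of $u_i$ on $S$. The output $\tau+tx$ has an answer $\sigma+w$ with $w\in\operatorname{span}(\mathbf 1,\sigma)$. For $i\in S$,
$$v_i(v_i+w_i)\le|v_i|\,|v_i+w_i|\le|u_i|\,|u_i+tx_i|=u_i(u_i+tx_i).$$
So $v_iw_i\le tu_ix_i$. By orthogonality, both sides sum to zero over $S$. Equality therefore holds for each $i\in S$, that is, $w_i=ts_ix_i$. It follows that, on $S$, both $s_i$ and $s_i\tau_i$ are affine functions of $\sigma_i$.

Let $S^-=\{i\in S:s_i=-1\}$. Since $\sum_i u_i=\sum_i v_i=0$, we have $\sum_{i\in S^-}u_i=0$. There are three cases.

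- If $S^-$ is empty, then $\sigma=\tau$. This contradicts strict closeness.
- If $S^-=S\ne\emptyset$, then $v=-u$. So $u$ is orthogonal to $\tau-\sigma=2u$, which is impossible.
- Otherwise, $s$ is a nonconstant affine function of $\sigma$ on $S$, so $\sigma$ is constant on $S^-$. Then $s\tau$, and hence $\tau$, is constant on $S^-$. Thus $u=(\tau-\sigma)/2$ is a nonzero constant on $S^-$, which contradicts its zero sum.

The inequality is therefore strict. □

### Proof of Proposition 1

Let the first three documents have gold value 2. Consider three outputs that agree on the other documents and take the values
$$(3,4,1),\qquad(4,1,3),\qquad(1,3,4)$$
on these three. We have $3\in B(2,4)$, $4\in B(2,1)$, and $1\in B(2,3)$, whereas $4\notin B(2,3)$. So each output is strictly value-closer than the next, and the third is strictly value-closer than the first. VOM$_\mathrm O$ would require a cycle of strict inequalities between real numbers. □
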